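# The Worst-Case Second-Order Exponent of MAC Resolvability with K Transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ independent transmitters of a finite memoryless multiple-access channel (MAC) that approximate an i.i.d. output within a fixed variational distance $\varepsilon\in(0,1)$. The target is assumed to have full support and to be induced by independent inputs. We ask how far a weighted sum of the logarithmic codebook sizes can fall below its first-order value. Let $\theta\le1$ be the Hölder exponent of the single-letter rate function at the target. We prove that no code saves more than $n^{1-\theta K/(3K-2)+o(1)}$ nats at block length $n$. For every $K\ge3$ and every rational $\theta\in(0,1]$, we construct channels whose exponents come arbitrarily close to this bound. Memoryless random codes save $n^{1-\theta/2-o(1)}$ when $\theta<1$. Their exponent is therefore optimal for two transmitters, but it can be beaten with three or more. In particular, three transmitters can save $n^{4/7-\eta}$ at a target where the rate function is Lipschitz, on a channel that depends on $\eta>0$.

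## I. Introduction

In the resolvability problem for a MAC, each transmitter sends a uniformly chosen word from its own codebook, and the output should look like a prescribed i.i.d. sequence. The codebook sizes measure the randomness that this takes. In wiretap coding, this randomness is paid for with message rate.

Frey, Bjelaković and Stańczak [1] characterized the first-order region for two transmitters. They also gave achievable second-order terms of order $\sqrt n$ at the corner points and asked about the behavior between them. We study the second-order problem along all supporting hyperplanes, for arbitrary codes and any number of transmitters.

Two effects can produce a term larger than $\sqrt n$. The first is a single-letter effect. The output letters may miss the target by about $n^{-1/2}$, and the rate function may be steep there.

The second effect is our main subject. Independent transmitters can use sparse random schedules that, with high probability, never all coincide. With three or more transmitters, this simulates a dependence between the inputs that is polynomially larger than $n^{-1/2}$, while the schedules remain undetectable at the output. We determine the largest power of $n$ that can be gained, by this or any other method.

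### A. Literature

Resolvability goes back to Wyner [2] and to Han and Verdú [3]. For the MAC it was studied by Steinberg [4], applied to secrecy by Yassaee and Aref [5], and made explicit by Sultana and Chou [6]. Single-user second-order results are due to Watanabe and Hayashi [7] and Cuff [8]. We know of no published second-order converse for MAC resolvability.

A converse at fixed error has to remove the dependence that arises from conditioning on success. For MAC coding, Dueck [9] and Ahlswede [10] did this by wringing, and Kosut [11] sharpened the method to an $O(\sqrt n)$ remainder. Tan [12] and Yavas and Tan [13] recently obtained exact coefficients for the Gaussian corner points and for a class of discrete two-user channels. The latter work also shows that dependence between letters can improve the coefficient of $\sqrt n$. In our problem such dependence changes the power of $n$.

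Resolvability adds a difficulty to wringing. Conditioning on $m$ nats of information can move the output letters by $\sqrt{m/n}$, so the output constraint degrades as the dependence is removed.

We borrow several tools: change of measure [14], the information bottleneck [15], Han's dual total correlation [16] used as a potential as in Austin [17], and outlier removal in the manner of Dunagan and Vempala [18]. Sparse random schedules are familiar from set disjointness [19]. Moment matching [20] and moduli of continuity [21] are familiar from minimax statistics.

## II. Overview and Main Contributions

The contributions are the following.

1. We construct channels with $K\ge3$ transmitters on which codes with memory beat the single-letter exponent (Section IV).
2. We prove a converse for every finite MAC whose exponent matches these constructions (Section V).

Let $W$ be a channel from $\mathcal X_1\times\dots\times\mathcal X_K$ to $\mathcal Z$, with finite alphabets and $K\ge2$. A product input distribution $p$ induces the output distribution $pW$. Throughout, the target $q$ has full support and equals $pW$ for some product $p$.

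An *$(n,\varepsilon)$-code* consists of $K$ codebooks of block length $n$ and sizes $M_1,\dots,M_K$ such that independent uniform choices of codewords give $\|P_{Z^n}-q^n\|\le\varepsilon$ in variational distance.

Fix weights $\lambda_1\ge\dots\ge\lambda_K\ge\lambda_{K+1}=0$. Other orders are covered by renumbering the transmitters. Put
$$\varphi(p)=\sum_{k=1}^K(\lambda_k-\lambda_{k+1})\,I(X_1,\dots,X_k;Z),\qquad F(t)=\min_{\|pW-q\|\le t}\varphi(p),$$
where $p$ ranges over product distributions. For $K=2$, $F(0)$ is the least weighted rate in the region of [1]. The *saving* is
$$\Delta_n=nF(0)-\min_{(n,\varepsilon)\text{-codes}}\ \sum_k\lambda_k\log M_k .$$
Define
$$\omega(t)=F(0)-F(t),\qquad \theta=\min\Big\{1,\ \lim_{t\downarrow0}\frac{\log\omega(t)}{\log t}\Big\},\qquad \gamma=\frac K{3K-2}.$$
We set $\theta=1$ if $\omega$ vanishes near $0$. Otherwise the limit exists in $[0,\infty]$, because $\omega$ is definable in the real exponential field, where definable functions are piecewise monotone [22].

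**Theorem 1.** *For every such $W,q,\lambda$ and every $\varepsilon\in(0,1)$,*
$$-O(\sqrt n)\le\Delta_n\le n^{1-\theta\gamma+o(1)} .$$
*If $\theta<1$, then also $\Delta_n\ge n^{1-\theta/2-o(1)}$.*

For $K=2$ we have $\gamma=1/2$, so the two exponents agree. For $K\ge3$ they differ, and neither can be improved.

**Theorem 2.** *Let $K\ge3$, let $\theta\in(0,1]$ be rational, and let all weights equal $1$.*

1. *For every $\eta>0$ there is a $K$-transmitter channel with positive transition probabilities and a uniform target such that $\omega(t)=\Theta(t^\theta)$ and, for every $\varepsilon\in(0,1)$ and all large $n$,*
$$\Delta_n\ge n^{1-\theta\gamma-\eta}.$$
2. *There is also a $K$-transmitter channel with a uniform target, $\omega(t)=\Theta(t^\theta)$ and $\Delta_n\le n^{1-\theta/2+o(1)}$.*

Thus, for rational $\theta$, the supremum of the second-order exponent over channels with single-letter exponent $\theta$ is exactly $1-\theta K/(3K-2)$. For $\theta=1$ and $K=3,4,5,\dots$, the values are $4/7,\ 3/5,\ 8/13,\dots$, with limit $2/3$.

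The upper bound follows from an outer bound on the whole region.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, $\eta>0$, and let $n$ be large. For every $(n,\varepsilon)$-code there is a joint distribution $p_V\prod_kp_{X_k|V}\,W$ such that*
$$\mathbb E\|p_{Z|V}-q\|\le n^{-\gamma+\eta},\qquad \sum_{k\in S}\log M_k\ge nI(X_S;Z|V)-n^{1-\gamma+\eta}$$
*for all $S\subseteq\{1,\dots,K\}$.*

The value of $\gamma$ can be understood as follows. Split the block into about $\alpha^{-K}$ segments, and let each transmitter be active in each segment with probability $\alpha$. With constant probability, no segment has all transmitters active. This simulates a dependence of size $\alpha^K$.

In our channels, activity shifts the output by $\alpha^{K-1}$ on a segment of length $n\alpha^K$. Such a shift can be hidden as long as $n\alpha^{3K-2}\ll1$. At this threshold, $\alpha^K=n^{-\gamma}$.

## III. Notation, Definitions and Prerequisites

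Logarithms are natural. Words are written $\mathbf X_k=(X_{k,i})_{i\le n}$. We put $\mathbf X=(\mathbf X_1,\dots,\mathbf X_K)$, and $\mathbf X_{-k}$ omits the $k$-th word. A variable is *generated from* some others if it is a function of them and of fresh randomness. The symbol $\preceq$ is the semidefinite order.

The dual total correlation [16] is
$$\mathrm{DC}(\mathbf X)=H(\mathbf X)-\sum_kH(\mathbf X_k|\mathbf X_{-k})\ge0 .$$
If $U$ is generated from $\mathbf X_k$, the chain rule gives
$$\mathrm{DC}(\mathbf X)-\mathrm{DC}(\mathbf X|U)=I(U;\mathbf X_{-k}).\tag{1}$$
In particular $I(\mathbf X_k;\mathbf X_{-k})\le\mathrm{DC}(\mathbf X)$. Moreover,
$$\mathrm{DC}(\mathbf X)\le\sum_kI(\mathbf X_k;\mathbf X_{-k})\le K\,D\Big(P_{\mathbf X}\Big\|\prod_kP_{\mathbf X_k}\Big).$$

A *transcript* is a finite sequence of finite-valued variables, each generated from the earlier entries and one word $\mathbf X_k$. The choice of $k$ may depend on the earlier entries. By (1), conditioning on a transcript does not increase DC.

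The first lemma is the usual second-moment bound; see [23] for one transmitter.

**Lemma 1.** *Let $X_1,\dots,X_K$ be independent inputs of any finite channel, with output $Z$, and let $Q$ be any output distribution. Put $M_S=\prod_{k\in S}M_k$. For every $g>0$ there are codebooks of sizes $M_k$ whose output distribution is at distance at most*
$$\mathbb P\big[\exists S\ne\emptyset:\ P(Z|X_S)>e^{-g}M_S\,Q(Z)\big]+\sqrt{2^Ke^{-g}}$$
*from $P_Z$.*

*Proof.* Draw all codewords independently. The part of the channel on the displayed event contributes at most the probability of that event to the expected distance.

Let $W'(z|x)$ be the remaining part, and put $W'(z|X_S)=\mathbb E[W'(z|X)|X_S]$. At most a fraction $1/M_S$ of all pairs of index tuples agree exactly on $S$. So the codebook average of $W'(z|\cdot)$ has variance at most
$$\sum_{S\neq\emptyset}M_S^{-1}\,\mathbb E\big[W'(z|X_S)^2\big]\le2^Ke^{-g}Q(z)P_Z(z).$$
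Take square roots and sum over $z$, using Cauchy–Schwarz. ∎

**Lemma 2.** *Let $M$ be a finite-valued random symmetric $d\times d$ matrix with $n^{-2}I\preceq M\preceq2I$. Put $J_0=\lceil\log_2n\rceil$ and $\Lambda=4d\log(3n^2)$. One can generate from $M$ a label $J\in\{1,\dots,J_0,\infty\}$ such that, for all $j\le J_0$,*
$$\mathbb P[J=j]=2^{-j},\qquad M\preceq\Lambda\,\mathbb E[M|J=j]\ \text{ on }\{J=j\}.$$

*Proof.* For a set $\mathcal T$ of values of $M$, put $S_{\mathcal T}=n^{-2}I+\mathbb E[M1_{\mathcal T}]$. Choose $\mathcal T$ to minimize $\log\det S_{\mathcal T}-\frac\Lambda2\mathbb P(\mathcal T)$. The first term varies by at most $\Lambda/4$, so $\mathbb P(\mathcal T)\ge1/2$.

By concavity, deleting a value $M$ of probability $p$ lowers the first term by at least $p\operatorname{tr}(S_{\mathcal T}^{-1}M)$. Hence this trace is at most $\Lambda/2$ on $\mathcal T$. It follows that $M\preceq\frac\Lambda2S_{\mathcal T}\preceq\Lambda\,\mathbb E[M|\mathcal T]$ there.

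Give each outcome in $\mathcal T$ the label $1$ with probability $1/(2\mathbb P(\mathcal T))$. Repeat with the conditional law of the unlabelled outcomes. ∎

## IV. Proof of the Direct Theorems

### A. Memoryless codes

*Proof of the lower bounds in Theorem 1.* Let $p$ attain $F(c/\sqrt n)$. Since $q$ has full support, $D(pW\|q)=O(c^2/n)$. For small $c>0$, Pinsker's inequality gives $\|(pW)^n-q^n\|\le\varepsilon/2$.

Apply Lemma 1 with i.i.d. inputs, $Q=(pW)^n$ and
$$\log M_k=nI(X_k;Z|X_1,\dots,X_{k-1})+C\sqrt n .$$
By independence of the inputs, $\log M_S\ge nI(X_S;Z)+C\sqrt n$ for all $S\neq\emptyset$. Information densities on fixed finite alphabets have uniformly bounded variance. By Chebyshev's inequality, suitable constants $g$ and $C$ make the bound of Lemma 1 at most $\varepsilon/2$. Thus
$$\Delta_n\ge n\,\omega(c/\sqrt n)-O(\sqrt n),$$
which gives both lower bounds. ∎

### B. A family of channels

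Fix $K\ge2$, integers $1\le a\le b$, and an integer $N\ge1$. Bits take values in $\{0,1\}$ and signs in $\{\pm1\}$. An input letter of transmitter $k$ consists of

- bits $x_k,y_k$ and a sign $s_k$;
- for each $m\le N$, a bit $h_{km}$ and signs $v_{km},\zeta^+_{km},\zeta^-_{km}$.

Transmitter 1 has further bits $w_1,\dots,w_{bK}$, and transmitter 2 has a further bit $u$. Put $w_0=1$ and $k'=k+1$ modulo $K$. Consider the following list of *tests*, for all $j\le bK$, $k\le K$ and $m\le N$:
$$w_j-w_{j-1}u,\qquad y_k-w_b,\tag{2}$$
$$x_1x_2\cdots x_K,\tag{3}$$
$$(x_k-y_k)\prod_{k''\ne k}y_{k''}+\sum_mv_{k'm}\zeta^+_{km},\tag{4}$$
$$h_{k'm}\zeta^+_{km}-(1-h_{k'm})\zeta^-_{km},\qquad(1-h_{k'm})\zeta^+_{km}+h_{k'm}\zeta^-_{km}.\tag{5}$$
Every monomial contains at most one variable of each transmitter. Under a product input, the mean of a test is therefore obtained by substituting the means of the variables.

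The output is $Z=(J,Z',Z'')$, defined as follows.

- $J$ is a uniformly chosen test, and $f_J$ denotes its value at the input.
- $Z'$ is a sign with mean $cf_J$, where $c=1/(10K(N+1))$. Thus $|cf_J|\le1/(10K)$.
- $Z''$ is a conditionally independent sign with mean $\varrho\,s_1\cdots s_K$.

Here $\varrho\in(0,1)$ is a function of the input variables other than the $s_k$. It is chosen so that, at every input,
$$H(Z',Z''|J,\text{input})=1+w_{aK}/10 .$$
This is possible because $H(Z'|J,\text{input})\in[0.69,\log2]$. The target $q$ is uniform, so
$$D\big(W(\cdot|\text{input})\,\|\,q\big)=\log4-1-w_{aK}/10.\tag{6}$$

**Lemma 3.** *With all weights equal to $1$, this channel has $F(0)=\log4-1$ and $\omega(t)=\Theta(t^{a/b})$.*

*Proof.* Let $\|pW-q\|\le t$, and let each variable now stand for its mean. All tests have mean $O(t)$.

The squares of the two expressions in (5) add up to at least $\frac12(\zeta^+_{km})^2$. Hence the sum over $m$ in (4) is $O(t)$. By (2), $w_j=u^j+O(t)$ and $y_k=y+O(t)$, where $y=u^b$. So (4) gives
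$$x_k\,y^{K-1}\ge y^K-Ct\quad\text{for all }k.$$
Either $y^K\le2Ct$, or every $x_k$ is at least $y/2$, in which case (3) gives $y^K=O(t)$. In both cases $w_{aK}=O(t^{a/b})$.

Conversely, take independent variables with uniform signs, $w_j=u^j$ and $x_k=y_k=u^b$. Only (3) then has a nonzero mean, namely $u^{bK}$, while $w_{aK}=u^{aK}$. The lemma follows from (6), since
$$\varphi(p)=\log4-1-w_{aK}/10-D(pW\|q),\qquad D(pW\|q)=O(t^2).\qquad∎$$

The tests (5) prevent a memoryless input from using the $\zeta$'s to cancel the mean of (4). The next lemma shows that the $\zeta$'s can nevertheless cancel all moments of orders $2,\dots,2N$ along a segment.

### C. Hidden schedules

**Lemma 4.** *Let $K\ge3$, $0<\beta<1/6$, $N\ge1/\beta$ and $\alpha=n^{-(1+\beta)/(3K-2)}$. There are independent input words such that*

- *the output distribution is within $\varepsilon/4+o(1)$ of $q^n$;*
- *the signs $s_k$ are i.i.d. uniform and independent of all other input variables;*
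- *the bits $w_{aK}$ are i.i.d. with mean $\alpha^{Ka/b}$.*

*Proof.* Split the block into $d=\lfloor\varepsilon\alpha^{-K}/4\rfloor\le\sqrt n$ segments of nearly equal length. Different segments are treated independently. A segment of length $\ell$ satisfies
$$\ell\,\alpha^{2K-2}=O(n^{-\beta}).\tag{7}$$

*The inputs.* The variables $u,w_j,y_k,s_k$ are independent over time, with means $\alpha^{1/b},\alpha^{j/b},\alpha,0$. The variables $x_k,h_{km},v_{km}$ are drawn once per segment and then held constant. The bit $x_k$ has mean $\alpha$, and $h_{km},v_{km}$ are uniform. All these choices are independent. It remains to choose the $\zeta$'s of transmitter $k$, given $x_k=x$.

Define the even functions
$$\Phi_1(z)=\frac{\sinh\alpha z}{\alpha\sinh z},\qquad\Phi_0(z)=\frac{\sinh(1-\alpha)z}{(1-\alpha)\sinh z},$$
and write $\Phi_x(z)=\sum_jg_{x,j}z^{2j}$. Then $g_{x,0}=1$, each coefficient is bounded uniformly in $\alpha$, and
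$$\alpha e^{(1-\alpha)z}\Phi_1(z)+(1-\alpha)e^{-\alpha z}\Phi_0(z)=1.\tag{8}$$

For $\xi=(\xi_m^\pm)_{m\le N}$, let $\Box_m=\partial^2/\partial(\xi^+_m)^2-\partial^2/\partial(\xi_m^-)^2$. Polynomial interpolation on a fixed grid in $[-1,1]^{2N}$ gives signed measures $\mu_0,\mu_1$, of total variation bounded in terms of $N$, such that
$$\int P\,d\mu_x=\sum_{j=0}^Ng_{x,j}\,(\Box_1\cdots\Box_jP)(0)\tag{9}$$
for all polynomials $P$ of degree at most $2N$. In particular $\mu_x$ has mass $1$.

Given $\xi$, let the $2N\ell$ signs $\zeta^\pm_{km}$ of the segment be independent with means $\alpha^{K-1}\xi_m^\pm$. Mixing over $\mu_x$ gives a signed law of mass $1$.

Consider the set on which each of the $2N$ sums over the segment has absolute value at most $\sqrt\ell\log n$. By (7), each of the product laws has density $1+o(1)$ on this set, relative to the uniform law. Hence so does the signed law. By Hoeffding's inequality, each product law gives the complement probability $O(n^{-10})$.

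We restrict the signed law to this set and normalize it. The result is a probability distribution within $O(n^{-10})$ of the signed law, and it is the distribution that the transmitter uses.

*The output.* With probability at least $1-d\alpha^K\ge1-\varepsilon/4$, no segment has $x_1=\dots=x_K=1$. At a cost of $\varepsilon/4+o(1)$, we may therefore replace test (3) by zero and compute with the signed laws.

Given all $x_k,\xi_k,h_{km},v_{km}$, the output letters of a segment are then i.i.d. Their density relative to $q$ is $1+c\alpha^{K-1}A_JZ'$, where $A$ is a bounded vector indexed by the tests. Its entries are

- zero for (2) and (3);
- $x_k-\alpha+\sum_mv_{k'm}\xi^+_{km}$ for (4);
- the expressions (5), with $\xi$ in place of $\zeta$.

The parts $A^{(k)}$ that belong to different $k$ depend on independent groups of variables.

Fix $k$, and expand $\mathbb E\exp\langle z,A^{(k)}\rangle$ up to degree $2N$ in $z$. Let $z_0$ be the coordinate for (4), and let $z_1,z_2$ be the coordinates for the $m$-th pair (5). At $\xi=0$, the operator $\Box_m$ produces the factor
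$$\big(z_0v+z_1h+z_2(1-h)\big)^2-\big(z_2h-z_1(1-h)\big)^2,$$
where $h=h_{k'm}$ and $v=v_{k'm}$. The mean of this factor is $z_0^2$, and the factors for different $m$ are independent.

By (9), the expansion agrees with the left side of (8) at $z_0$, which equals $1$. Hence $\mathbb EA^{\otimes j}=0$ for $1\le j\le2N$.

Now expand the output density $\mathbb E\prod_{i\le\ell}(1+c\alpha^{K-1}A_{J_i}Z_i')$ over subsets of the segment. The terms are orthogonal under $q^\ell$, and those of sizes $1,\dots,2N$ vanish. So the squared $L^2$ distance of the density from $1$ is at most
$$C\sum_{j>2N}(C\ell\alpha^{2K-2})^j=O(n^{-2}).$$
Each segment contributes $O(1/n)$ to the variational distance, and there are at most $\sqrt n$ segments. ∎

*Proof of Theorem 2.* Write $\theta=a/b$. Choose $\beta<1/6$ with $\theta\gamma\beta<\eta$, and choose $N\ge1/\beta$. Lemma 3 gives the claim about $\omega$.

Apply Lemma 1 to the input words of Lemma 4, with $Q=q^n$ and equal sizes $M_k$ satisfying
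$$\sum_k\log M_k=n\big(\log4-1-\alpha^{K\theta}/10\big)+C\sqrt n .$$

For the full set $S$, the information density is a sum of bounded terms that are independent given the inputs. Their conditional means are given by (6) and are i.i.d. So the sum lies within $O(\sqrt n)$ of its mean, except with probability $\varepsilon/4$.

If $S$ is a nonempty proper subset, one of the sign sequences $s_k$ is averaged out. Then $Z''$ is uniform, and
$$P(z^n|\mathbf x_S)\le\big(1+\tfrac1{10K}\big)^nq^n(z^n),$$
whereas $\log M_S\ge0.3\,n/K$. These constraints therefore always hold for large $n$.

With suitable $g$ and $C$, we obtain an $(n,\varepsilon)$-code. Consequently
$$\Delta_n\ge\tfrac1{10}\,n^{1-\theta\gamma(1+\beta)}-O(\sqrt n).$$
The exponent exceeds both $1/2$ and $1-\theta\gamma-\eta$, which proves part 1.

For part 2, take the two-transmitter channel of Section IV-B and add $K-2$ transmitters with one-letter alphabets. This changes neither $\omega$ nor $\Delta_n$. Now apply Lemma 3 and the upper bound of Theorem 1 with two transmitters, which is proved below. ∎

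## V. Converse Theorem

The converse rests on the following wringing theorem, which does not refer to a channel.

**Theorem 4.** *Fix $c,\eta>0$, and let $n$ be large. Suppose that $(\mathbf X,\mathbf Z)$ satisfies $\mathrm{DC}(\mathbf X)\le c$ and $D(P_{\mathbf Z}\|q^n)\le c$. Then finite-valued variables $V_1,\dots,V_n$ can be generated from $\mathbf X$ such that*

(a) $\displaystyle\sum_i\mathbb E\Big\|P_{X_{1,i}\dots X_{K,i}|V_i}-\prod_kP_{X_{k,i}|V_i}\Big\|\le n^{1-\gamma+\eta}$,

(b) $\displaystyle\sum_i\mathbb E\|P_{Z_i|V_i}-q\|\le n^{1-\gamma+\eta}$,

(c) $\displaystyle\sum_iI(X_{S,i};Z_i|V_i)\le H(\mathbf X_S)+n^{1-\gamma+\eta}$ *for all $S$.*

Fix an integer $L\ge2$ with $L>1/\eta$, and put
$$\delta=n^{-\gamma},\qquad\tau=n\delta^2=\delta^{-(K-2)/K},\qquad\rho=\delta^{-2/L},\qquad m_l=\tau\rho^l\quad(1\le l\le L).$$
Then $m_L=n$ and $\rho\le n^{1/L}$. The notation $\lesssim$ hides a factor $(\log n)^C$, where $C$ depends only on $K,L,c$ and the alphabets. Let $e_{k,i}$ be the indicator vector of the letter $X_{k,i}$.

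The main step is to make each letter nearly a product by removing some probability mass. Mass whose removal requires more information is removed more rarely.

### A. One round of wringing

**Lemma 5.** *For large $n$ and every law of $\mathbf X$, there are transcripts $\Pi_1,\dots,\Pi_L$, each extending the previous one, and functions $r_{i,l}$ of $\Pi_l$ with values in $[0,1]$, for $i\le n$ and $2\le l\le L$, such that*

1. $I(\Pi_l;\mathbf X)\lesssim m_l(1+\mathrm{DC}(\mathbf X))$;
2. $\mathbb E\,r_{i,l}^2\lesssim\tau/m_{l-1}=\rho^{1-l}$;
3. *the array $\mathbb E\big[\prod_l(1-r_{i,l})\bigotimes_ke_{k,i}\,\big|\,\Pi_1\big]$ has expected $\ell_1$ distance $\lesssim\delta$ from the set of nonnegative rank-one arrays.*

*Proof.* **Step 1: Transcripts.** Choose $\Pi_1$ so that $\mathrm{DC}(\mathbf X|\Pi_1)+I(\Pi_1;\mathbf X)/m_1$ is at most $\mathrm{DC}(\mathbf X)$ and within $n^{-20}$ of its infimum over transcripts. Then $I(\Pi_1;\mathbf X)\le m_1\mathrm{DC}(\mathbf X)$.

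By (1) and Markov's inequality, the value of $\Pi_1$ has the following property with probability at least $1-n^{-10}$. Conditionally on this value,
$$I(G;\mathbf X_{-k})\le I(G;\mathbf X_k)/m_1+n^{-10}$$
for every $k$ and every $G$ generated from $\mathbf X_k$. At the exceptional values we put $r_{i,l}=0$ and do not extend the transcript. From now on we condition on a non-exceptional value.

Let $U_{k,1}$ be constant. For $1<l<L$, put $U_{k,l}=(U_{k,l-1},U')$. Here $U'$ is generated from $(\mathbf X_k,U_{k,l-1})$ and maximizes
$$I(U';\mathbf X_{-k}|U_{k,l-1})-I(U';\mathbf X_k|U_{k,l-1})/m_l .$$
A finite-valued maximizer exists by Carathéodory's theorem. Finally put $U_{k,L}=(U_{k,L-1},\mathbf X_k)$.

Comparison with a constant $U'$ gives $I(U_{k,l};\mathbf X_k)\le m_lI(\mathbf X_k;\mathbf X_{-k})$ for $l<L$. No refinement of $U'$ can improve on the maximum. Hence, for $l<L$, every value $u$ of $U_{k,l}$ and every $G$ generated from $(\mathbf X_k,u)$,
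$$I(G;\mathbf X_{-k}|u)\le H(G|u)/m_l+n^{-10}.\tag{10}$$

The transcript $\Pi_l$ consists of $\Pi_1$, all $U_{k,l}$, and the labels of levels at most $l$ that are defined next. The labels add no information about $\mathbf X$. So property 1 holds, where for $l=L$ we use $H(\mathbf X)=O(n)$.

**Step 2: Labels.** Fix a letter $i$ and drop it from the notation. For each $k$ we generate a label $J_{k,l}$ from $U_{k,l}$, in the order $l=L,\dots,2$. Suppressing $k$, let
$$\pi_l=\Big(\mathbb E\big[e\,1\{(J_{l+1},\dots,J_L)=\mathbf j\}\,\big|\,U_l\big]\Big)_{\mathbf j},$$
$$M_l=(\pi_l\pi_l^{\mathsf T}+n^{-2}I)\ \oplus\ \bigoplus_{j\le J_0}\mathbb E[M_{l+1}|U_l,J_{l+1}=j].$$
For $l=L$ we have $\pi_L=e$, and the second summand is absent. We obtain $J_l$ by applying Lemma 2 to $M_l$, conditionally on each value of $U_{l-1}$. All dimensions are $\lesssim1$.

Let $\mathcal U_{k,l}$ be the $\sigma$-field generated by $U_{k,l},J_{k,2},\dots,J_{k,l}$. The label $J_{k,l}$ is independent of $\mathcal U_{k,l-1}$. Also, (10) holds on each atom of $\mathcal U_{k,l}$.

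A *node* of transmitter $k$ at level $l$ is an event $A=\{J_{k,2}=j_2,\dots,J_{k,l}=j_l\}$. The *root* is the sure event, at level 1. We write $l(A)$ for the level, $\alpha_A$ for the probability, and $A^\uparrow$ for the parent. There are $\lesssim1$ nodes, and
$$\mathbb P[A|\mathcal U_{k,l-1}]=(\alpha_A/\alpha_{A^\uparrow})\,1_{A^\uparrow}.\tag{11}$$

On a node with finite labels, $M_l\preceq\Lambda\,\mathbb E[M_l|U_{l-1},j_l]$ with $\Lambda\lesssim1$. The expectation on the right is a diagonal block of $M_{l-1}$. It is therefore bounded in turn by $\Lambda\,\mathbb E[M_l|U_{l-2},j_{l-1},j_l]$. Continuing to the root, we obtain
$$\pi_l\pi_l^{\mathsf T}\preceq\Lambda^L\big(\mathbb E[\pi_l\pi_l^{\mathsf T}|A]+n^{-2}I\big)\quad\text{on }A.\tag{12}$$

**Step 3: Near independence.** Let $\Gamma\ge1$ be a power of $\log n$, to be fixed in Step 5. In Steps 3 and 4, the hidden factors do not depend on $\Gamma$.

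Roots are called *live*. Any other node is live if its parent is live and
$$\alpha_A\,m_{l(A)-1}\ge\Gamma\tau .$$
Live nodes have finite labels. For a live node other than a root, put $\epsilon_A=\alpha_A/m_{l(A)-1}$, and note that $\epsilon_A\ge n^{-2}$.

Call $g$ *adapted to $A$* if it takes values in $[0,1]$, vanishes off $A$, and is $\mathcal U_{k,l(A)}$-measurable. Put $g^-=\mathbb E[g|\mathcal U_{k,l(A)-1}]$. By (11), $g^-$ is $\alpha_A/\alpha_{A^\uparrow}$ times a function adapted to $A^\uparrow$.

Let $\phi\in[0,1]$ be any function of the variables of the other transmitters. We claim that
$$\Big|\sqrt{\mathbb E[\phi g]}-\sqrt{\mathbb E[\phi g^-]}\Big|\lesssim\sqrt{\epsilon_A}.\tag{13}$$
Let $G$ be a Bernoulli variable with conditional mean $g$. By (11), its entropy is $\lesssim\alpha_A/\alpha_{A^\uparrow}$ on each atom of $\mathcal U_{k,l(A)-1}$ in $A^\uparrow$, and it is zero on the other atoms. Put $g^+=\mathbb E[g|\mathcal U_{k,l(A)-1},\mathbf X_{-k}]$. Relative entropy dominates squared Hellinger distance, so (10) gives
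$$\mathbb E\big(\sqrt{g^+}-\sqrt{g^-}\big)^2\lesssim\epsilon_A .$$
Since $\mathbb E[\phi g]=\mathbb E[\phi g^+]$, the triangle inequality in $L^2$ proves (13).

A *tuple* $T=(A_1,\dots,A_K)$ consists of one live node of each transmitter. We write $1_T=\prod_k1_{A_k}$ and $\beta_T=\prod_k\alpha_{A_k}$. The *root tuple* consists of the roots. For any other tuple, let $A(T)$ be a node of least probability in $T$. This node is not a root, and liveness gives
$$\epsilon_{A(T)}\le\frac{\alpha_{A(T)}^2}{\Gamma\tau}\le\frac{\beta_T^{2/K}\,\delta^{1-2/K}}\Gamma\le\frac{\max(\beta_T,\delta)}\Gamma.\tag{14}$$
It follows that, whenever each $g_k$ is adapted to $A_k$,
$$\Big|\sqrt{\mathbb E\textstyle\prod_kg_k}-\sqrt{\textstyle\prod_k\mathbb Eg_k}\Big|\lesssim\sqrt{\max(\beta_T,\delta)/\Gamma}.\tag{15}$$
To see this, use (13) and (14) to replace the function $g$ on $A(T)$ by $g^-$. Then apply induction to the tuple in which $A(T)$ is replaced by its parent. The induction starts at the root tuple, where the functions are constant, and it has at most $KL$ steps. In particular,
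$$\mathbb E1_T\lesssim\max(\beta_T,\delta).\tag{16}$$

Call $T$ *heavy* if $\beta_T\ge\delta$. For a heavy tuple other than the root tuple, put
$$\kappa_T=\min\big\{\sqrt{\epsilon_A/\beta_T}:\ A\in T\text{ is not a root}\big\}.$$
By (14), $\kappa_T\le\Gamma^{-1/2}$.

**Step 4: Corrections.** Let $t_k\in[0,1]$ be a function of the labels of transmitter $k$ that vanishes on all nodes that are not live. The estimates in this step are uniform in the choice of $t_k$. Put
$$\chi_{k,l}=\mathbb E[t_ke_k|\mathcal U_{k,l}],\qquad \nu_k=\chi_{k,1}.$$
For a live node $A$ at level $l\ge2$, define
$$R_A=\big(\mathbb E[\chi_{k,l}\chi_{k,l}^{\mathsf T}|A]+n^{-2}I\big)^{1/2},\qquad\psi_A=1_AR_A^{-1}\chi_{k,l}.$$
On $A$, the vector $\chi_{k,l}$ is the image of $\pi_l$ under a linear map of norm $\lesssim1$. Hence $|\psi_A|\lesssim1$ by (12). For the root, put $\psi_A=1$, and let $R_A$ be the column $\nu_k$. For tuples put $R_T=\bigotimes_kR_{A_k}$ and $\psi_T=\bigotimes_k\psi_{A_k}$.

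We will find constant vectors $c_T$, indexed by the heavy tuples and equal to $1$ at the root tuple, such that $|c_T|\lesssim\kappa_T$ at all other heavy tuples and
$$\Big\|\mathbb E\Big[\Big(\sum_T\psi_T^{\mathsf T}c_T\Big)\bigotimes_kt_ke_k\Big]-\bigotimes_k\nu_k\Big\|_1\lesssim\delta.\tag{17}$$

Put $D_{A,A}=\psi_A\psi_A^{\mathsf T}$. For a live strict descendant $B$ of $A$, put
$$D_{B,A}=\big(\psi_B-\mathbb E[\psi_B|\mathcal U_{k,l(B)-1}]\big)\psi_A^{\mathsf T}.$$
Telescoping the martingale $\chi_{k,l}$ gives
$$t_ke_k\psi_A^{\mathsf T}=\sum_{B\subseteq A}R_BD_{B,A}.$$
Write $T'\le T$ if each node $B_k$ of $T'$ equals or descends from the node $A_k$ of $T$. In that case put $N_{T',T}=\mathbb E\bigotimes_kD_{B_k,A_k}$. The expectation in (17) equals
$$\sum_{T'}R_{T'}\sum_{\text{heavy }T\ge T'}N_{T',T}\,c_T.\tag{18}$$

We need three estimates.

* The entries of $D_{B,A}$ are $\lesssim1_B+(\alpha_B/\alpha_{B^\uparrow})1_{B^\uparrow}$, where the second term is absent if $B=A$. By (16), $\|N_{T',T}\|\lesssim\max(\beta_{T'},\delta)$.

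* Suppose that $T'$ is heavy and $B_k\ne A_k$. Up to a factor $\lesssim1$, each entry of $D_{B_k,A_k}$ is a difference of two functions $g-g^-$ with $g$ adapted to $B_k$. Split the product of the other factors into its positive and negative parts, and apply (13). By (16), the expectations under both square roots are $\lesssim\beta_{T'}$. Hence $\|N_{T',T}\|\lesssim\sqrt{\beta_{T'}\,\epsilon_{B_k}}$.

* Suppose that $T$ is heavy. Then (15) gives $N_{T,T}=\beta_T(G_T+E_T)$, where $\|E_T\|\lesssim\Gamma^{-1/2}$ and $G_T=\bigotimes_k(I-n^{-2}R_{A_k}^{-2})$. The factor belonging to a root is $1$.

Take $\Gamma$ large enough that $\|E_T\|\le1/2$. For heavy $T'$ other than the root tuple, define $c_{T'}$ recursively by
$$\beta_{T'}(I+E_{T'})\,c_{T'}=-\sum_{T>T'}N_{T',T}\,c_T .$$
All tuples on the right are heavy.

To bound $c_{T'}$, fix a node $B_k$ of $T'$ that is not a root, and consider one term on the right. If $B_k\ne A_k$, use the second estimate and $|c_T|\lesssim1$. If $B_k=A_k$, use the first estimate and the induction hypothesis, which gives $|c_T|\lesssim\sqrt{\epsilon_{B_k}/\beta_{T'}}$. In both cases the term is $\lesssim\sqrt{\beta_{T'}\epsilon_{B_k}}$. Thus $|c_{T'}|\lesssim\kappa_{T'}$.

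In (18), the root tuple contributes $\bigotimes_k\nu_k$. Any other heavy $T'$ contributes $\beta_{T'}R_{T'}(G_{T'}-I)c_{T'}$. This is $\lesssim1/n$, because $\|n^{-2}R_A^{-1}\|\le1/n$. A tuple that is not heavy contributes $\lesssim\delta$ by the first estimate. This proves (17).

**Step 5: Removal probabilities.** It remains to write the weight in (17) as a product $\prod_l(1-r_l)$. In this step, $T$ ranges over the heavy tuples other than the root tuple.

By Step 4 there is $P\lesssim1$, independent of $\Gamma$ and of the $t_k$, such that $|\psi_T^{\mathsf T}c_T|\le\bar\kappa_T:=P\kappa_T$. Fix $\Gamma$ so large that also $\sum_T\bar\kappa_T\le1/4$. Put
$$\sigma_A=2\sum_{T:\,A(T)=A}\bar\kappa_T\quad\text{for live }A,\qquad\sigma_A=1\quad\text{otherwise}.$$
Let $t_k$ be the product of $1-\sigma_A$ over the nodes of transmitter $k$ that occur.

Let $l(T)$ be the largest level in $T$. Let $T^l$ be obtained from $T$ by replacing each node of level greater than $l$ with its ancestor at level $l$. Define
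$$f_{T,l}=\begin{cases}0,&l<l(A(T)),\\ \bar\kappa_T1_{T^l},&l(A(T))\le l<l(T),\\ \psi_T^{\mathsf T}c_T,&l\ge l(T),\end{cases}$$
$$\Omega_l=\Big(1+\sum_Tf_{T,l}\Big)\prod_{\substack{A\text{ occurs}\\ l(A)\le l}}(1-\sigma_A).$$
Then $\Omega_l$ is a function of $\Pi_l$, and its first factor lies in $[3/4,5/4]$. Moreover $\Omega_1=1$, and $\Omega_L=\big(1+\sum_T\psi_T^{\mathsf T}c_T\big)\prod_kt_k$ is the weight in (17).

Let $\sigma$ be the sum of $\sigma_A$ over the $K$ nodes that occur at level $l$. In passing from $l-1$ to $l$, the terms $f_{T,\cdot}$ change as follows.

- Those with $l(A(T))=l$ change by at most $\sigma/2$ in total.
- Those with $l(A(T))<l\le l(T)$ decrease, each by at most $2\bar\kappa_T1_{T^{l-1}}$.
- All others are unchanged.

So the first factor of $\Omega_l$ grows by a factor of at most $e^\sigma$, while the second is multiplied by at most $e^{-\sigma}$. Hence $0\le\Omega_l\le\Omega_{l-1}$.

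Put $r_l=1-\Omega_l/\Omega_{l-1}$ if $\Omega_{l-1}>0$, and $r_l=0$ otherwise. Then $\prod_l(1-r_l)=\Omega_L$, so (17) gives property 3. Furthermore,
$$r_l\le2\sigma+3\sum_{T:\ l(A(T))<l\le l(T)}\bar\kappa_T1_{T^{l-1}}.$$

Property 2 now follows by bounding three kinds of contributions to $\mathbb Er_l^2$.

* A node that is not live matters only if its parent is live. Its probability is then below $\Gamma\tau/m_{l-1}$.

* Let $A=A(T)$ have level $l$. Then
$$\kappa_T^2\alpha_A\le\frac{\alpha_A^2}{\beta_Tm_{l-1}}\le\frac{\beta_T^{2/K-1}}{m_{l-1}}\le\frac\tau{m_{l-1}}.$$

* Let $l(A(T))<l\le l(T)$. Let $s$ be the number of nodes of $T$ at levels at least $l$, and let $p$ be the product of their probabilities. Then $1\le s\le K-1$, and one of these nodes has probability at most $p^{1/s}$. Therefore
$$\kappa_T^2\le\frac{p^{1/s}}{\beta_Tm_{l-1}},\qquad\beta_{T^{l-1}}\le\frac{\beta_T}p,\qquad\delta\le\beta_T\le\alpha_{A(T)}\,p\le p^{1+1/s}.$$
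Since $T^{l-1}$ is heavy, (16) gives
$$\kappa_T^2\,\mathbb E1_{T^{l-1}}\lesssim\frac{p^{-(s-1)/s}}{m_{l-1}}\le\frac{\delta^{-(s-1)/(s+1)}}{m_{l-1}}\le\frac\tau{m_{l-1}}.\qquad∎$$

### B. Iteration

We now apply Lemma 5 again to the mass that was removed.

*Proof of Theorem 4.* Let $w$ range over the strings of length at most $L$ with entries in $\{2,\dots,L\}$. Let $\Theta_\emptyset$ be the empty transcript.

For $|w|<L$, apply Lemma 5 to the law of $\mathbf X$ given each value of $\Theta_w$, using fresh randomness. Call the results $\Pi^w_l$ and $r_{i,wl}$, and put
$$\Theta_{wl}=(\Theta_w,\Pi_l^w),\qquad\Theta_w^+=(\Theta_w,\Pi_1^w).$$
For $|w|=L$ put $\Theta^+_w=\Theta_w$. Let $l^*(w)$ be the largest entry of $w$, with $l^*(\emptyset)=1$. Since $\mathrm{DC}(\mathbf X|\Theta_w)\le c$, property 1 gives
$$I(\Theta_w^+;\mathbf X)\lesssim m_{l^*(w)}.\tag{19}$$

For each $w\neq\emptyset$, draw an independent variable $s_w$, uniform on $[0,1]$ and shared by all letters. Letter $i$ performs a walk that starts at $\emptyset$. From $w$ it moves to $wl$ for the least $l$ with $s_{wl}<r_{i,wl}$. It stops if there is no such $l$ or if $|w|=L$. If it stops at $w$, we put $V_i=(w,\Theta_w^+)$.

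Given $\mathbf X$, $\mathbf Z$ and all transcripts, the probability $g_{i,w}$ of visiting $w$ is a function of $\Theta_w$. The probability of stopping there is $g_{i,w}-\sum_lg_{i,wl}$. Property 2 gives
$$\mathbb E\,g_{i,w}^2\lesssim\prod_{l\text{ in }w}\rho^{1-l}\le\min\big\{\rho^{1-l^*(w)},\ \rho^{-|w|}\big\}.\tag{20}$$

*Proof of (a).* By (20), the walk reaches length $L$ with probability $\lesssim\rho^{-L/2}=\delta$. If it stops at a shorter string $w$, the unnormalized law of the input letters given $\Theta_w^+$ is $g_{i,w}$ times the array in property 3.

Consider the map that sends a nonnegative array to the rank-one array with the same marginals. It is Lipschitz in $\ell_1$, with a constant depending only on $K$, and it fixes rank-one arrays. So the sum in (a) is $\lesssim n\delta$.

*Proof of (b).* For any $\Theta$ generated from $\mathbf X$, Pinsker's inequality and superadditivity of relative entropy against a product law give
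$$\sum_i\mathbb E\|P_{Z_i|\Theta}-q\|^2\le\mathbb E\,D(P_{\mathbf Z|\Theta}\|q^n)\le c+I(\Theta;\mathbf X).$$
Write each stopping probability as $g_{i,w}-\sum_lg_{i,wl}$ and use the triangle inequality. This bounds the sum in (b) by
$$2\sum_w\sum_i\mathbb E\big[g_{i,w}\,\|P_{Z_i|\Theta_w^+}-q\|\big].$$
By Cauchy–Schwarz, (19) and (20), the term for $w$ is
$$\lesssim\sqrt{n\rho^{1-l^*(w)}}\,\sqrt{\tau\rho^{l^*(w)}}=n\delta\sqrt\rho .$$

*Proof of (c).* The variables $s=(s_w)$ are independent of $\mathbf Z$, so
$$I(X_{S,i};Z_i|V_i)\le I(X_{S,i},V_i;Z_i|s).$$
Fix $s$, and call $wl$ *cheap* if $m_ls_{wl}\le n\delta$. Consider the strings $w$ with $|w|<L$ all of whose nonempty prefixes are cheap. For each of them take $\Pi_l^w$, where $l$ is largest such that $wl$ is cheap, or $l=1$ if there is none. Let $Y$ be the collection of these transcripts.

Each round is conditionally independent of the previously generated rounds, given $\mathbf X$ and its own $\Theta_w$. The chain rule and property 1 therefore give
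$$I(Y;\mathbf X)\lesssim m_1+\sum_{w\ne\emptyset}\min\{n,\ n\delta/s_w\}.$$

Let $E_i$ indicate that $s_w<r_{i,w}$ for some $w$ that is not cheap. If $E_i=0$, then $V_i$ is a function of $Y$. Hence, at this value of $s$,
$$I(X_{S,i},V_i;Z_i)\le I(X_{S,i},Y;Z_i)+H(E_i)+\mathbb P[E_i=1]\log|\mathcal Z|.$$
Superadditivity gives
$$\sum_iI(X_{S,i},Y;Z_i)\le c+I(\mathbf X_S,Y;\mathbf Z)\le c+H(\mathbf X_S)+I(Y;\mathbf X).$$
By Markov's inequality and property 2,
$$\mathbb P[E_i=1]\lesssim\sum_{w\neq\emptyset}\min\{1,\ \delta\rho/s_w\}.$$
Now average over $s$, using concavity of the binary entropy and $m_1\le n\delta\rho$. The sum in (c) exceeds $H(\mathbf X_S)$ by $\lesssim n\delta\rho$.

Since $\rho\le n^{1/L}$ and $1/L<\eta$, all three claims follow. ∎

### C. The outer bound

*Proof of Theorem 3.* Let $P$ be the law of $(\mathbf X,\mathbf Z)$ under the code. Define
$$Q(\mathbf x,\mathbf z)=\frac{P(\mathbf x,\mathbf z)\,\min\{1,\ q^n(\mathbf z)/P(\mathbf z)\}}{1-\|P_{\mathbf Z}-q^n\|}.$$
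This is a probability distribution. With $c_0=-\log(1-\varepsilon)$, it satisfies $Q\le e^{c_0}P$ and $Q_{\mathbf Z}\le e^{c_0}q^n$. Under $Q$ we therefore have
$$\mathrm{DC}(\mathbf X)\le Kc_0,\qquad D(Q_{\mathbf Z}\|q^n)\le c_0,\qquad H(\mathbf X_k)\le\log M_k,$$
$$\sum_i\mathbb E\,D\big(Q_{Z_i|\mathbf X}\,\big\|\,W(\cdot|X_{1,i},\dots,X_{K,i})\big)\le c_0.\tag{21}$$

Apply Theorem 4 to $Q$, with $\eta/2$ in place of $\eta$. Let $V=(i,V_i)$ with $i$ uniform, and let $p_{X_k|V}$ be the conditional law of $X_{k,i}$.

By (a), (21) and Pinsker's inequality, the conditional law of the $i$-th input and output letters is within expected distance $O(n^{-\gamma+\eta/2})$ of $\prod_kp_{X_k|V}\,W$. Here we use $\gamma\le1/2$.

The bound on $\mathbb E\|p_{Z|V}-q\|$ now follows from (b). Entropy on a fixed alphabet has the concave modulus of continuity $O(t\log(e/t))$. Passing to $\prod_kp_{X_k|V}\,W$ thus changes each conditional mutual information by $O(n^{-\gamma+\eta/2}\log n)$. The rate bounds follow from (c). ∎

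*Proof of the upper bound in Theorem 1.* If $\theta=0$, the bound follows from $\Delta_n\le nF(0)$. Otherwise fix $0<\theta'<\theta$, so that $\omega(t)\le Ct^{\theta'}$ on $[0,1]$, and fix $0<\eta<\gamma$.

Multiply the inequality of Theorem 3 for $S=\{1,\dots,k\}$ by $\lambda_k-\lambda_{k+1}$, and sum over $k$. This gives
$$\frac1n\sum_k\lambda_k\log M_k\ge F(0)-\mathbb E\,\omega\big(\|p_{Z|V}-q\|\big)-O(n^{-\gamma+\eta}).$$
By Jensen's inequality, the expectation is $O(n^{-\theta'(\gamma-\eta)})$. Let $\theta'\uparrow\theta$ and $\eta\downarrow0$. ∎

**Remark 1.** In the wiretap codebooks of [1], the codewords assigned to a fixed message tuple form resolvability codebooks. Suppose that the wiretapper's output is within $\varepsilon$ of a prescribed $q^n$ for that tuple. Then Theorem 3 bounds the randomness rates from below, with $W$ the wiretapper's channel. Semantic security alone does not prescribe an i.i.d. target, so this is not a converse for the secrecy capacity.

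**Remark 2.** The results concern exponents. They do not give the coefficient of $\sqrt n$ when that is the correct order, so this part of the question in [1] is not answered here. The alphabets in Theorem 2 grow as $\eta\to0$, and we do not know whether a single channel with $K\ge3$ attains the exponent $1-\theta\gamma$.
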